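\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hS}{\widehat{\mathcal{S}}}
\newcommand{\hT}{\widehat{\mathcal{T}}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Rrob}{\mathcal{R}^{\mathrm{rob}}}
\newcommand{\Rm}{\mathcal{R}^{(\rho)}}
\newcommand{\dcl}{d^{(\rho)}_{f,\cF}(\hS_X,\hT_X)}
\newcommand{\drob}{d^{\mathrm{rob},(\rho)}_{f,\cF}(\hS_X,\hT_X)}

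\title{One Uniform Deviation Suffices:\\ A Short Proof of the TAROT Bound for Robust Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust domain adaptation asks for a classifier that withstands adversarial perturbations on a domain where no labels are available. Yang, Lee and Kim based their algorithm TAROT on a generalization bound for the robust target risk. Their proof combines three uniform deviation inequalities, two of them over pairs of score functions. In this paper, we give a short proof that uses one such inequality, over single score functions and clean target inputs. The proof also yields a stronger bound. Both source complexity terms disappear, the local Lipschitz term is halved, and the robust discrepancy is replaced by its smaller clean version. Finally, we show that the label symmetry invoked in the original proof cannot be omitted from the theorem.
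\end{abstract}

\section{Introduction}

Unsupervised Domain Adaptation (UDA) learns a classifier for a target domain from labeled source data and unlabeled target data. Its classical guarantees bound the target risk by the source risk, a discrepancy between the domains, and the risk of the best joint hypothesis \cite{bendavid,mansour}. Margin Disparity Discrepancy (MDD) \cite{mdd} carries this theory over to multiclass score functions.

When an adversary may perturb the inputs, the quantity to control is the robust target risk. Yang, Lee and Kim \cite[Theorem~1]{tarot} bounded it using a robust variant of MDD and a local Lipschitz constant. We call their result the \emph{TAROT bound}. Their proof first compares the two population distributions, and then estimates the source risk, the source disparity and the robust target disparity, each uniformly over the hypothesis class.

Most of this estimation can be avoided. We let the best joint hypothesis label the target inputs. These labels do not depend on the sample, so one deviation inequality takes us from the target distribution to the target sample. The empirical discrepancy, by its definition, then takes us to the source sample. Restoring the true source labels costs the empirical risk of one fixed hypothesis, which involves no complexity term.

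This paper makes three contributions.
\begin{itemize}
\item We prove the TAROT bound in full, with McDiarmid's inequality as the only result quoted without proof.
\item The same proof removes both source Rademacher terms and improves several of the remaining terms (Theorem~\ref{thm:main}).
\item We show that the bound is false if the label symmetry used in its original proof is dropped (Proposition~\ref{prop:counter}).
\end{itemize}

\section{Preliminaries}

This section fixes the setting, which is that of \cite{tarot}. As usual, all functions and suprema that occur are assumed measurable.

\subsection{Adversarial Robustness}

Inputs lie in $\mathcal{X}\subseteq\mathbb{R}^d$ and labels in $\mathcal{Y}=\{1,\dots,C\}$, where $C\ge2$. A score function $f:\mathcal{X}\to\mathbb{R}^C$ induces a classifier $h_f(x)\in\operatorname{argmax}_y f_y(x)$, with ties broken by a fixed rule. Write $\cB_p(x,\varepsilon)=\{x'\in\mathcal{X}:\|x'-x\|_p\le\varepsilon\}$. The robust risk under a distribution $\cD$ is
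\[
\Rrob_{\cD}(f)=\E_{(X,Y)\sim\cD}\max_{x'\in\cB_p(X,\varepsilon)}\mathbf{1}\{h_f(x')\ne Y\}.
\]
For $\rho>0$, the ramp $\Phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$ is nonincreasing and $1/\rho$-Lipschitz. The margin, margin loss and margin risk are
\[
\cM_f(x,y)=f_y(x)-\max_{y'\ne y}f_{y'}(x),\qquad
\ell_f=\Phi_\rho\circ\cM_f,\qquad
\Rm_{\cD}(f)=\E_{\cD}\,\ell_f(X,Y).
\]

\subsection{Unsupervised Domain Adaptation}

Let $\cS$ and $\cT$ be the source and target distributions, with input marginals $\cS_X$ and $\cT_X$. We observe $n$ i.i.d.\ examples from $\cS$ and $m$ i.i.d.\ inputs from $\cT_X$. Hats denote empirical distributions. Fix a class $\cF$ of score functions, and put $\cH=\{h_f:f\in\cF\}$ and
\[
\lambda=\min_{f\in\cF}\{\Rm_{\cS}(f)+\Rm_{\cT}(f)\}.
\]

MDD assumes that $\cH$ is closed under all permutations of the labels \cite[Section~2.1]{mdd}. TAROT does not repeat this assumption in its theorem, but invokes it in the proof of \cite[Lemma~6]{tarot}. We need only the cyclic shift. Adding labels modulo $C$, we assume
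\begin{equation}\label{eq:shift}
h\in\cH\quad\Longrightarrow\quad h+1\in\cH .
\end{equation}

\section{Related Works}

Robust UDA has several theoretical treatments \cite{deng,dart,huang}, whose bounds differ from the one studied here. The only earlier proof of the TAROT bound that we know is the original one.

TAROT \cite{tarot} follows the plan of MDD \cite{mdd}, in which the ideal joint hypothesis of \cite{bendavid} is used at the population level. We retain two of its ingredients. One is a triangle inequality for the margin loss \cite[Lemma~4]{tarot}, which we use in pointwise, two-sided form. The other is the enumeration of competing labels by cyclic shifts, which \cite{tarot} takes from \cite{mdd}.

Sicilia et al.\ \cite[Theorem~2]{sicilia} and de Mathelin et al.\ \cite[Proposition~1]{mathelin} give bounds with an empirical discrepancy and a complexity term on the target side only; see also \cite{cortes}. Thus the idea of comparing samples in place of populations is not ours. The first of these results is PAC-Bayesian and concerns the 0-1 loss. The second concerns symmetric losses that obey the triangle inequality. Both use a sample-dependent substitute for $\lambda$, and neither treats the robust risk.

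Lee et al.\ \cite[Theorem~7]{lee} apply a multiclass margin bound to target inputs labeled by a given classifier. We do the same with the ideal joint hypothesis. The other tools are classical: Rademacher analysis of margins \cite{kp,lt,mohri}, and certification of robustness from a margin and a Lipschitz constant \cite{hein,tsuzuku}. Our contribution is to arrange these ideas into a short proof of the TAROT bound with no loss in any constant.

\section{Proposed Argument}

This section states the results. Their proofs are in Section~\ref{sec:theory}.

\subsection{Robust Margin Disparity Discrepancy}

We need the discrepancy of \cite{tarot} only between the two samples.

\begin{definition}[\textbf{Robust and Clean Discrepancy}]\label{def:disc}
For $f\in\cF$, let
\begin{align*}
\drob&=\sup_{h\in\cH}\Big\{\E_{\hT_X}\sup_{x'\in\cB_p(X,\varepsilon)}\ell_f(x',h(X))-\E_{\hS_X}\ell_f(X,h(X))\Big\},\\
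\dcl&=\sup_{h\in\cH}\Big\{\E_{\hT_X}\ell_f(X,h(X))-\E_{\hS_X}\ell_f(X,h(X))\Big\}.
\end{align*}
\end{definition}

Taking $x'=X$ shows that $d^{(\rho)}_{f,\cF}\le d^{\mathrm{rob},(\rho)}_{f,\cF}$. The next inequality lets us exchange true and predicted labels in either direction.

\begin{proposition}\label{prop:swap}
For all score functions $f,f'$ and all $(x,y)$,
\[
\big|\ell_f(x,y)-\ell_f(x,h_{f'}(x))\big|\le\ell_{f'}(x,y).
\]
\end{proposition}

\subsection{Generalization Bound}

\begin{definition}[\textbf{Local Lipschitz Constant}]
\[
L_f(\cT_X,\varepsilon)=\sup_{x\in\operatorname{supp}\cT_X}\ \sup_{x'\in\cB_p(x,\varepsilon)\setminus\{x\}}\frac{\|f(x')-f(x)\|_1}{\|x'-x\|_p},
\]
where an empty supremum is $0$.
\end{definition}

\begin{definition}[\textbf{Rademacher Complexity}]
For a nonempty class $\cG$ of real functions, let
\[
\Rad_{k,\cD}(\cG)=\E\sup_{g\in\cG}\frac1k\sum_{i=1}^k\sigma_ig(z_i)\in[0,\infty],
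\]
where the points $z_i\sim\cD$ and the uniform signs $\sigma_i$ are all independent. The classes in the TAROT bound are
\[
\Pi_{\cH}\cF=\{x\mapsto f_{h(x)}(x):f\in\cF,\ h\in\cH\},\qquad
\Pi_1\cF=\{x\mapsto f_y(x):f\in\cF,\ y\in\mathcal{Y}\}.
\]
\end{definition}

Throughout, $\delta\in(0,1)$ and $\eta_k=\sqrt{\log(2/\delta)/(2k)}$.

\begin{theorem}[\textbf{Bound on the Robust Target Risk}]\label{thm:main}
Assume \eqref{eq:shift}. With probability at least $1-\delta$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:main}
\Rrob_{\cT}(f)\le\Rm_{\hS}(f)+\dcl+\lambda+\frac{2C}{\rho}\Rad_{m,\cT}(\Pi_{\cH}\cF)+\eta_n+\eta_m+\frac{\varepsilon L_f(\cT_X,\varepsilon)}{\rho}.
\end{equation}
In particular, the TAROT bound \cite[Theorem~1]{tarot} holds: with probability at least $1-3\delta$, every $f\in\cF$ satisfies
\begin{equation}\label{eq:tarot}
\begin{aligned}
\Rrob_{\cT}(f)\le{}&\Rm_{\hS}(f)+\drob+\lambda\\
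&+\frac{2C^2}{\rho}\Rad_{n,\cS}(\Pi_1\cF)+\frac{2C}{\rho}\Rad_{n,\cS}(\Pi_{\cH}\cF)+2\eta_n\\
&+\frac{2C}{\rho}\Rad_{m,\cT}(\Pi_{\cH}\cF)+\eta_m+\frac{2\varepsilon L_f(\cT_X,\varepsilon)}{\rho}.
\end{aligned}
\end{equation}
\end{theorem}

\subsection{Two Insights}

\paragraph{About the perturbation budget.}
In \eqref{eq:main}, $\varepsilon$ occurs only in the Lipschitz term. Once that term is present, the guarantee needs no adversarial examples from either domain. They may of course remain useful in training.

\paragraph{Label symmetry cannot be omitted.}
Our proof uses \eqref{eq:shift} only to place $C$ classes of functions inside $\Pi_{\cH}\cF$. For an arbitrary $\cF$, it therefore gives \eqref{eq:main} with $\cH$ replaced, in the complexity term alone, by its closure under shifts. Some such change is necessary, because $\Pi_{\cH}\cF$ does not see the score of a label at a point where no classifier predicts that label.

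\begin{proposition}\label{prop:counter}
There is a binary problem, with a finite class $\cF$ violating \eqref{eq:shift} and with $\delta=0.1$, in which almost surely \eqref{eq:tarot} fails for some $f\in\cF$.
\end{proposition}

\section{Conclusions and Future Works}

The TAROT bound follows from two pointwise inequalities, one uniform deviation bound on the target, and concentration of one average on the source. In particular, no uniform convergence on the source is needed. A natural next step is to apply the same arrangement to other adaptation bounds modeled on MDD.

\clearpage
\begin{center}\Large Supplementary Material\end{center}

\section{Novelty Summarization}

The argument is simpler than that of \cite{tarot} in three respects.
\textbf{First}, it makes no uniform estimate on the source. The source margin bound and the source disparity bound (Lemmas~1 and~5 there) are not needed in any form.
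\textbf{Second}, it never introduces the population discrepancy. This removes the estimation of that discrepancy (Lemma~8 there), uniformity over pairs $(f,f')$, and the transformation of score functions used to handle such pairs.
\textbf{Third}, it removes the adversary before any sampling takes place. The two-sided bound for the robust disparity (Lemma~6 there) gives way to a one-sided bound for a clean loss with fixed labels.

\section{Theoretical Results}\label{sec:theory}

\subsection{Auxiliary Lemmas}

We use two textbook facts \cite{lt,mohri}, on which the original proof also relies. Their standard proofs are included only for completeness.

\begin{lemma}[Deviation]\label{lem:dev}
Let $\cG$ be a fixed class of $[0,1]$-valued functions, and let $\widehat{\cD}$ be the empirical distribution of $k$ i.i.d.\ draws from $\cD$. With probability at least $1-\delta/2$, all $g\in\cG$ satisfy
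$\E_{\cD}\,g\le\E_{\widehat{\cD}}\,g+2\Rad_{k,\cD}(\cG)+\eta_k$.
\end{lemma}

\begin{proof}
McDiarmid's inequality \cite{mcdiarmid} states that if a function $Z$ of $k$ independent variables changes by at most $1/k$ when one variable changes, then $\Pr(Z>\E Z+t)\le e^{-2kt^2}$ for $t>0$. Apply it to $Z=\sup_g(\E_{\cD}\,g-\E_{\widehat{\cD}}\,g)$ with $t=\eta_k$. For an independent copy $(z_i')$ of the sample $(z_i)$, Jensen's inequality and the symmetry $z_i\leftrightarrow z_i'$ give
\[
\E Z\le\E\sup_g\frac1k\sum_i\big(g(z_i')-g(z_i)\big)=\E\sup_g\frac1k\sum_i\sigma_i\big(g(z_i')-g(z_i)\big)\le2\Rad_{k,\cD}(\cG).\qedhere
\]
\end{proof}

\begin{lemma}[Contraction]\label{lem:con}
If $\phi:\mathbb{R}\to\mathbb{R}$ is $\kappa$-Lipschitz with $\kappa>0$, then $\Rad_{k,\cD}(\phi\circ\cG)\le\kappa\,\Rad_{k,\cD}(\cG)$.
\end{lemma}

\begin{proof}
Fix the sample, and replace $\phi(g(z_i))$ by $\kappa g(z_i)$ for one index $i$ at a time. Condition on the other signs and call the sum of the other terms $c(g)$. Then
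\begin{align*}
\E_{\sigma_i}\sup_g\{c(g)+\sigma_i\phi(g(z_i))\}
&\le\tfrac12\sup_{g,g'}\{c(g)+c(g')+\kappa|g(z_i)-g'(z_i)|\}\\
&=\E_{\sigma_i}\sup_g\{c(g)+\sigma_i\kappa g(z_i)\},
\end{align*}
since the absolute value can be dropped by symmetry in $g$ and $g'$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
If $h_{f'}(x)=y$, the left side is $0$. Otherwise $\cM_{f'}(x,y)\le0$, so the right side is $1$, while $\ell_f$ takes values in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $f^*\in\cF$ attaining $\lambda$, and put
\[
h^*=h_{f^*},\qquad g_f(x)=\ell_f(x,h^*(x)),\qquad\cG=\{g_f:f\in\cF\}.
\]
None of these depends on the samples. Write $\Rad=\Rad_{m,\cT}$ and $L_f=L_f(\cT_X,\varepsilon)$. We need only consider $f$ with $L_f<\infty$.

\medskip\noindent\emph{Step 1: remove the adversary.}
Suppose $x\in\operatorname{supp}\cT_X$, $x'\in\cB_p(x,\varepsilon)$ and $h_f(x')=y'\ne y$. Since $f_{y'}(x')\ge f_y(x')$,
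\[
\cM_f(x,y)\le f_y(x)-f_{y'}(x)\le\big(f_y(x)-f_y(x')\big)+\big(f_{y'}(x')-f_{y'}(x)\big)\le\|f(x)-f(x')\|_1\le\varepsilon L_f.
\]
Thus $\ell_f(x,y)+\varepsilon L_f/\rho\ge1$ wherever the adversary succeeds, and so
\begin{equation}\label{eq:clean}
\Rrob_{\cT}(f)\le\Rm_{\cT}(f)+\varepsilon L_f/\rho.
\end{equation}

\noindent\emph{Step 2: bound the complexity of $\cG$.}
Let operations on classes act elementwise. By definition and the symmetry of the signs, $\Rad(\cA\pm\cA')=\Rad(\cA)+\Rad(\cA')$. The identity $\max\{a,a'\}=\frac12(a+a')+\frac12|a-a'|$ and Lemma~\ref{lem:con} then give the standard rule $\Rad(\max\{\cA,\cA'\})\le\Rad(\cA)+\Rad(\cA')$. Now
\[
g_f(x)=\Phi_\rho\Big(f_{h^*(x)}(x)-\max_{1\le j<C}f_{h^*(x)+j}(x)\Big),
\]
and by \eqref{eq:shift} each of the $C$ scores on the right, as a function of $x$, belongs to $\Pi_{\cH}\cF$. These rules and Lemma~\ref{lem:con} for $\Phi_\rho$ yield $\Rad(\cG)\le\frac{C}{\rho}\Rad(\Pi_{\cH}\cF)$.

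\medskip\noindent\emph{Step 3: pass from the target to the source sample.}
Put $\Delta=\frac{2C}{\rho}\Rad(\Pi_{\cH}\cF)+\eta_m$. Apply Lemma~\ref{lem:dev} to $\cG$ on the target. Apply it on the source to the singleton $\{\ell_{f^*}\}$, whose complexity is $0$. With probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\E_{\cT_X}g_f\le\E_{\hT_X}g_f+\Delta\quad\text{for all }f\in\cF,
\qquad\text{and}\qquad
\Rm_{\hS}(f^*)\le\Rm_{\cS}(f^*)+\eta_n.
\end{equation}
Write $\widehat d_f=\dcl$. On this event, every $f\in\cF$ satisfies
\begin{align*}
\Rm_{\cT}(f)
&\le\E_{\cT_X}g_f+\Rm_{\cT}(f^*)&&\text{by Proposition~\ref{prop:swap}}\\
&\le\E_{\hT_X}g_f+\Rm_{\cT}(f^*)+\Delta&&\text{by \eqref{eq:event}}\\
&\le\E_{\hS_X}g_f+\widehat d_f+\Rm_{\cT}(f^*)+\Delta&&\text{by Definition~\ref{def:disc} with }h=h^*\\
&\le\Rm_{\hS}(f)+\Rm_{\hS}(f^*)+\widehat d_f+\Rm_{\cT}(f^*)+\Delta&&\text{by Proposition~\ref{prop:swap}}\\
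&\le\Rm_{\hS}(f)+\widehat d_f+\lambda+\eta_n+\Delta&&\text{by \eqref{eq:event}.}
\end{align*}
Together with \eqref{eq:clean}, this is \eqref{eq:main}. Inequality \eqref{eq:tarot} follows because $d^{(\rho)}_{f,\cF}\le d^{\mathrm{rob},(\rho)}_{f,\cF}$ and all the added terms are nonnegative.
\end{proof}

\subsection{Failure Without Label Symmetry}

The following example plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $\mathcal{X}=\mathbb{R}$, $C=2$, $\rho=\varepsilon=1$, $n=m=10^4$ and $N=10^5$. Put $x_k=4k$ and $I_k=[x_k-1,x_k+1]$ for $0\le k\le N$. Let $\cS_X$ be the point mass at $x_0$, let $\cT_X$ be uniform on $x_1,\dots,x_N$, and let the label always be $1$. The class $\cF$ consists of the functions $f^A=(0,u_A)$ for $A\subseteq\{1,\dots,N\}$, where
\[
u_A(x)=\begin{cases}\big(2(x-x_k)-1\big)/40&\text{if }x\in I_k\text{ with }k\in\{1,\dots,N\}\setminus A,\\-1&\text{otherwise.}\end{cases}
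\]
Every $h\in\cH$ predicts $1$ at every $x_k$. Hence \eqref{eq:shift} fails, and all functions in $\Pi_{\cH}\cF$ vanish on both supports. Both terms of \eqref{eq:tarot} involving $\Pi_{\cH}\cF$ are therefore $0$. The choice $A=\{1,\dots,N\}$ shows that $\lambda=0$. Functions in $\Pi_1\cF$ take the values $0$ and $-1$ at $x_0$, so
\[
\frac{2C^2}{\rho}\Rad_{n,\cS}(\Pi_1\cF)=4\,\E\Big|\frac1n\sum_i\sigma_i\Big|\le\frac4{\sqrt n}=0.04.
\]
For $\delta=0.1$ we also have $2\eta_n+\eta_m<0.04$.

Given the target sample, let $A$ be the set of indices that occur in it, and take $f=f^A$. Then $\cM_f(\cdot,1)=1$ on $I_k$ for each $k\in A\cup\{0\}$, so $\Rm_{\hS}(f)=0$ and $\drob=0$. Since $L_f(\cT_X,1)=1/20$, the right side of \eqref{eq:tarot} is less than $0.04+0.04+0.1=0.18$. On the other hand, $h_f(x_k+1)=2$ for each $k\in\{1,\dots,N\}\setminus A$. Thus $\Rrob_{\cT}(f)\ge1-m/N=0.9$.
\end{proof}

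\end{document}
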